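\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\So}{\mathcal S_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

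\title{Heavy tails and L\'evy measures under tracial independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider self-adjoint operators, affiliated with a tracial von Neumann algebra, which are independent only in the sense that the trace factorizes. Every process with stationary independent increments that is continuous in distribution is shown to have a L\'evy measure, as is every limit law of an infinitesimal independent array. The law has a subexponential two-sided tail satisfying a continuity condition if and only if its L\'evy measure does, and the two tails are then equivalent. The condition admits all regularly varying, lognormal and heavy Weibull tails, and it cannot be dropped. The same holds for right tails if the large negative jumps are integrable or their tail is dominated by that of the positive jumps. As an application we obtain exact tails of limiting spectral distributions for isotropic covariance matrices and symmetrically weighted random graphs, without asymptotic freeness.
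\end{abstract}
\maketitle

\section{Introduction}

Many Hermitian random matrices are sums of a large number of small independent pieces. A sample covariance matrix is a sum of matrices of rank one, and the off-diagonal part of a Wigner matrix of even order is a sum of weighted perfect matchings. If the pieces are asymptotically free, the limiting spectral distribution (LSD) is freely infinitely divisible, as in the model of \cite{MP}. If they are diagonal, it is classically infinitely divisible. Sparse and heavy-tailed matrices fall under neither description, and their LSDs are given by fixed point equations; see \cite{BAG}, \cite{BDG} and \cite{Jung}. In all these situations the pieces determine a L\'evy measure, and one would like to read the tail of the LSD from it.

In classical probability this is the subject of a theorem of \cite{EGV}: an infinitely divisible law on the half line is tail equivalent to its L\'evy measure exactly when one of the two is subexponential. Building on the Tauberian theorems of \cite{HM}, \cite{CCH} proved tail equivalence for free regular infinitely divisible laws with regularly varying tails. They deduced that the bijection of \cite{BP} preserves such tails, and suggested that the agreement of the two theories is no accident. The strongest published tail equivalence in the free setting that we know of is due to \cite{Kit}. It covers the two-sided tails of all freely infinitely divisible laws under consistent variation. Each of these proofs relies on the structure of one particular convolution.

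This paper shows that the agreement has a cause which involves neither commutativity nor freeness. We assume only that the state is a trace and that it factorizes between each summand and the algebra generated by the earlier ones. Under this assumption the laws of the summands do not determine the law of the sum. Thus there is no convolution, no linearizing transform, and a priori no L\'evy measure. Theorem~\ref{thm:triplet} shows, without moment assumptions, that every L\'evy process in this sense nevertheless has a unique characteristic triplet, and that every limit law of an infinitesimal array has at least one.

The main result is Theorem~\ref{thm:main}. It concerns subexponential tails which are \emph{steady}, that is, almost constant over distances much smaller than a typical overshoot. Consistently varying tails are steady, and so are all tails in the Gumbel domain of attraction, among them the lognormal and Weibull tails. The theorem says that a limit law has a steady subexponential tail if and only if its L\'evy measure does, and that the tails are then equivalent, uniformly over all realizations of independence. For two-sided tails nothing else is assumed. For right tails we require that the large negative jumps be integrable, or that the left tail of the L\'evy measure be dominated by its right tail.

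For subordinators whose L\'evy measure has a steady tail, this makes subexponentiality necessary and sufficient for tail equivalence to hold under every kind of tracial independence (Corollary~\ref{cor:sharp}). Without steadiness the statement fails even for a compound free Poisson law (Example~\ref{ex:unsteady}). Corollary~\ref{cor:cov} extends the result of \cite{CCH} on Wishart products to arbitrary isotropic vectors whose squared length has a limit law with a steady subexponential tail. Corollary~\ref{cor:graph} gives the corresponding result for sparse and heavy-tailed Wigner matrices with symmetric entries.

Sums of variables that are independent in our sense have been studied through norm and exponential inequalities, for instance by \cite{JX}, \cite{JZ} and \cite{JSZ}. Exact tails need finer estimates. Our upper bound comes from comparing truncated second moments with those of a classical sum (Lemma~\ref{lem:compare}). The closest results we know are the comparison of free and classical convolution by \cite{Hei} and the matrix trace inequality of \cite{KM}. Both concern functions with convex second derivative, which truncated squares are not, and neither is used here. Bounding tails by truncated powers is a classical device, see \cite{Ben}. Removing an operator of small rank and estimating the rest in $L^2$ goes back to \cite{Cwi}, and \cite{Kit} also removes large jumps by a rank estimate. Our lower bounds exploit the near orthogonality of the spectral subspaces of different large jumps.

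Section~\ref{sec:prelim} fixes the definitions. The two theorems are stated and proved in Section~\ref{sec:main}, and their consequences are drawn in Section~\ref{sec:cor}. The standard results of classical probability used along the way are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic definitions}
Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\tau$. The closed densely defined operators affiliated with $\A$ form a $*$-algebra, whose self-adjoint elements are called random variables. The spectral distribution of a random variable $X$ is denoted by $\mu_X$. We write $\|A\|_2^2=\tau(A^*A)$, $\Re A=(A+A^*)/2$ and $t_+=\max(t,0)$.

The trace of the support projection of $A$ is denoted by $\rk A$. It is subadditive, $\rk(ABC)\le\rk B$, and $|\tau(A)|\le\|A\|\rk A$. We use two standard forms of the minimax principle (see \citealp[Section 3]{BV}). For random variables $X,Y,R$,
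\begin{equation}\label{eq:rank}
X\le Y+R\quad\Longrightarrow\quad \mu_X(x,\infty)\le\mu_Y(x,\infty)+\rk R .
\end{equation}
For a bounded random variable $X$ and a projection $q\in\A$,
\begin{equation}\label{eq:minimax}
qXq\ge xq\quad\Longrightarrow\quad\mu_X[x,\infty)\ge\tau(q).
\end{equation}

A \emph{tail} is a nonincreasing right continuous function $H:(0,\infty)\to(0,\infty)$ vanishing at infinity. It is \emph{subexponential} if $\PP(\xi+\xi'>x)\sim2H(x)$ as $x\to\infty$, where $\xi,\xi'\ge0$ are i.i.d.\ with $\PP(\xi>x)=\min(1,H(x))$. Put
\[
\ell(x)=\ell_H(x)=\left(\frac2{H(x)}\int_0^x tH(x+t)\,dt\right)^{1/2}.
\]
Then $0<\ell(x)\le x$, and $\ell(x)^2=\E[\min(\xi-x,x)^2\mid\xi>x]$ for large $x$.

\begin{definition}\label{def:steady}
A tail $H$ is \emph{steady} if
\[
\beta(\eps):=\limsup_{x\to\infty}\frac{H(x-\eps\ell(x))}{H(x+\eps\ell(x))}\longrightarrow1\qquad\text{as }\eps\downarrow0 .
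\]
The class of steady subexponential tails is denoted by $\So$.
\end{definition}

The class $\So$ is closed under asymptotic equivalence, since $H\sim H'$ implies $\ell_H\sim\ell_{H'}$.

\begin{example}\label{ex:steady}\
\begin{enumerate}
\item A tail is consistently varying if the condition of Definition~\ref{def:steady} holds with $x$ in place of $\ell(x)$. Such a tail is subexponential, and it is steady because $\ell(x)\le x$. In particular $\So$ contains every regularly varying tail of index $-\alpha$, $\alpha\ge0$.
\item Let $H$ be in the Gumbel domain of attraction, with auxiliary function $\psi$. By Theorem~\ref{thm:gumbel}, $\ell\le2\psi$ eventually. Hence $\beta(\eps)\le e^{4\eps}$ and $H$ is steady. Thus $\So$ contains the lognormal tails and the Weibull tails $e^{-x^\theta}$, $0<\theta<1$.
\end{enumerate}
\end{example}

\subsection{Classical infinite divisibility and known results}
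A triplet $(\eta,a,\nu)$ consists of $\eta\in\R$, $a\ge0$ and a measure $\nu$ on $\R\setminus\{0\}$ that integrates $\min(1,t^2)$. The law with characteristic function
\[
\exp\Big(i\eta w-\tfrac12aw^2+\int\big(e^{iwt}-1-iwt\one_{[-1,1]}(t)\big)\,d\nu(t)\Big)
\]
is denoted by $\mu_*^{\eta,a,\nu}$. The freely infinitely divisible law with the same triplet, which is its image under the Bercovici--Pata bijection, is denoted by $\mu_\boxplus^{\eta,a,\nu}$.

\begin{theorem}[\citealp{EGV}]\label{thm:EGV}
Let $\mu=\mu_*^{\eta,a,\nu}$ be concentrated on $[0,\infty)$, with $\nu$ of unbounded support. Then $\mu(x,\infty)$ is subexponential if and only if $\nu(x,\infty)$ is, and this happens if and only if $\mu(x,\infty)\sim\nu(x,\infty)$.
\end{theorem}

Given a triplet, we fix $c\ge1$ with $\nu(\{\pm c\})=0$. Let $\zeta$ be classically infinitely divisible with triplet $(\eta,a,\nu|_{[-c,c]})$. All its exponential moments are finite \citep[Theorem 25.3]{Sato}. Let $\Pi$ be an independent Poisson point process whose intensity is the restriction of $\nu$ to $\{|t|>c\}$.

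An array $(\xi_{nk})_{k\le k_n}$ is \emph{infinitesimal} if $\max_k\PP(|\xi_{nk}|>\eps)\to0$ for every $\eps>0$. Suppose that the entries of each row are independent and that the row sums converge in law to $\mu_*^{\eta,a,\nu}$. If $g$ is bounded and $\nu$-a.e.\ continuous, and $g(t)=t$ on $[-c,c]$, then
\begin{equation}\label{eq:g}
\sum_kg(\xi_{nk})\longrightarrow\zeta+\sum_{t\in\Pi}g(t)\quad\text{in law and with all moments.}
\end{equation}
Indeed, Theorem~\ref{thm:criterion} applies to the array $g(\xi_{nk})$. Its entries are uniformly bounded and its row sums have bounded means and variances, so all their moments are bounded. Note also that $\max_k\E g(\xi_{nk})^2\to0$.

\subsection{Tracial independence and L\'evy processes}
The next notion is the scalar case of the successive independence of \cite{JZ}; see also \cite{JX}.

\begin{definition}\label{def:ind}
Random variables $X_1,\dots,X_n$ are \emph{independent} if, for $2\le k\le n$,
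\[
\tau(AB)=\tau(A)\tau(B),\qquad A\in W^*(X_1,\dots,X_{k-1}),\quad B\in W^*(X_k).
\]
Here $W^*$ denotes the von Neumann algebra generated by the spectral projections. Their \emph{classical copies} are classically independent variables $\xi_1,\dots,\xi_n$ with laws $\mu_{X_1},\dots,\mu_{X_n}$.
\end{definition}

Independence passes to real Borel functions $g_1(X_1),\dots,g_n(X_n)$.

\begin{example}\label{ex:iso}
Classically independent variables and free variables are independent. Call a random Hermitian $N\times N$ matrix $X$ \emph{isotropic} if $\E f(X)$ is a multiple of the identity for every bounded Borel function $f$. Stochastically independent isotropic matrices are independent for $\tau=N^{-1}\E\Tr$, because $\E[Af(X_k)]=\E[A]\,\tau(f(X_k))$ whenever $A$ is a bounded function of the earlier matrices.
\end{example}

An \emph{infinitesimal independent array} is a family $(X_{nk})_{k\le k_n}$ whose $n$-th row is independent in some $(\A_n,\tau_n)$, and whose classical copies $(\xi_{nk})$ are infinitesimal. We write $S_n=\sum_kX_{nk}$.

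\begin{definition}\label{def:D}
A probability measure $\mu$ belongs to $\D(\eta,a,\nu)$ if there is an infinitesimal independent array such that $\mu_{S_n}\to\mu$ weakly and $\sum_k\xi_{nk}$ converges in law to $\mu_*^{\eta,a,\nu}$. In this case $\nu$ is called a \emph{L\'evy measure} of $\mu$.
\end{definition}

The set $\D(\eta,a,\nu)$ contains $\mu_*^{\eta,a,\nu}$. By \citet[Theorem 3.4]{BP} it also contains $\mu_\boxplus^{\eta,a,\nu}$. Further members appear in Section~\ref{sec:cor}.

\begin{definition}
A \emph{tracial L\'evy process} is a family of random variables $(X_t)_{t\ge0}$, with laws $\mu_t$ and $X_0=0$, such that
\begin{enumerate}
\item $X_{t_1}-X_{t_0},\dots,X_{t_n}-X_{t_{n-1}}$ are independent whenever $0=t_0<\dots<t_n$;
\item $X_{s+t}-X_s$ has law $\mu_t$;
\item $\mu_t\to\delta_0$ weakly as $t\downarrow0$.
\end{enumerate}
\end{definition}

\section{Main results and their proofs}\label{sec:main}

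Two kinds of tails are treated together. Throughout this section, the symbols $T_\mu$ and $T_\nu$ have one of the following two meanings.
\begin{itemize}
\item \emph{Two-sided tails:} $T_\mu(x)=\mu(|t|>x)$ and $T_\nu(x)=\nu(|t|>x)$, with no restriction on $\nu$.
\item \emph{Right tails:} $T_\mu(x)=\mu(x,\infty)$ and $T_\nu(x)=\nu(x,\infty)$. In this case it is assumed that
\begin{equation}\label{eq:L}
\int_{(-\infty,-1)}|t|\,d\nu(t)<\infty\qquad\text{or}\qquad\nu(-\infty,-x)=O\big(\nu(x,\infty)\big)\ \text{ as }x\to\infty .
\end{equation}
\end{itemize}
Condition \eqref{eq:L} holds whenever $\nu$ is symmetric or concentrated on $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $\mu\in\D(\eta,a,\nu)$. For two-sided tails, and for right tails under \eqref{eq:L}, the following are equivalent:
\begin{enumerate}
\item $T_\mu$ is steady and subexponential.
\item $T_\nu$ is steady and subexponential.
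\end{enumerate}
In that case $T_\mu(x)/T_\nu(x)\to1$ as $x\to\infty$, and the convergence is uniform over all $\mu\in\D(\eta,a,\nu)$.
\end{theorem}

The second theorem shows that a triplet is always available.

\begin{theorem}\label{thm:triplet}\
\begin{enumerate}
\item For an infinitesimal independent array, the laws $\mu_{S_n}$ are tight if and only if the classical row sums are tight. Consequently every weak limit of $\mu_{S_n}$ belongs to some $\D(\eta,a,\nu)$.
\item For every tracial L\'evy process there is a unique triplet $(\eta,a,\nu)$ such that $\mu_{t/n}^{*n}\to\mu_*^{t\eta,ta,t\nu}$ weakly for all $t>0$. In particular $\mu_t\in\D(t\eta,ta,t\nu)$. Moreover $t^{-1}\mu_t\to\nu$ vaguely on $\R\setminus\{0\}$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

We begin with three inequalities for finite sums. In each of them $X_1,\dots,X_n$ are independent, $S$ is their sum, and $\xi_1,\dots,\xi_n$ are their classical copies.

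\begin{lemma}\label{lem:compare}
If the $X_k$ are bounded, then for every $x\in\R$,
\[
\tau\big((S-x)_+^2\big)\le4\,\E(\xi_1+\dots+\xi_n-x)_+^2 .
\]
In particular $\tau(S^4)\le4\,\E(\xi_1+\dots+\xi_n)^4$.
\end{lemma}

\begin{proof}
Approximating each $X_k$ in norm by step functions of itself, we may assume that it has finite spectrum. Let $e_k(t)=\one_{\{t\}}(X_k)$. For $\mathbf t=(t_1,\dots,t_n)$ in the product of the spectra, put $w_{\mathbf t}=e_1(t_1)\cdots e_n(t_n)$. If a prime denotes deletion of the last coordinate, traciality and independence give
\[
\tau(w_{\mathbf s}^*w_{\mathbf t})=\tau\big(w_{\mathbf s'}^*w_{\mathbf t'}\,e_n(t_n)e_n(s_n)\big)=\tau(w_{\mathbf s'}^*w_{\mathbf t'})\,\one_{\{s_n=t_n\}}\PP(\xi_n=t_n).
\]
By induction the $w_{\mathbf t}$ are orthogonal, and $\|w_{\mathbf t}\|_2^2=\prod_k\PP(\xi_k=t_k)$. Hence the linear map
\[
\Theta(f)=\sum_{\mathbf t}f(t_1+\dots+t_n-x)\,w_{\mathbf t},\qquad f:\R\to\C,
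\]
satisfies $\|\Theta(f)\|_2^2=\E|f(\xi_1+\dots+\xi_n-x)|^2$.

The map $\Theta$ sends the constant $1$ to $1$, the function $u\mapsto u$ to $S-x$, and $u\mapsto e^{i\theta u}$ to the unitary $e^{-i\theta x}e^{i\theta X_1}\cdots e^{i\theta X_n}$. Thus $\Theta(\cos\theta u)$ is a contraction, and $\Re\,\Theta(1-\cos\theta u)\ge0$. From
\[
|u|=\frac1\pi\int_\R\frac{1-\cos\theta u}{\theta^2}\,d\theta
\]
we get $\Re\,\Theta(|u|)\ge0$. (The same positivity underlies the pointwise inequality of \cite{CC} for the fractional Laplacian.) Since $2u_+=u+|u|$, the operator $T=\Theta(u_+)$ satisfies
\[
S-x\le2\Re\,T .
\]
Multiplying by $(S-x)_+$ and taking traces gives $\|(S-x)_+\|_2^2\le2\|(S-x)_+\|_2\|T\|_2$, which is the first claim. For the second, apply the first to $\pm S$ and use $t_+^4=12\int_0^\infty(t-x)_+^2\,x\,dx$.
\end{proof}

\begin{lemma}\label{lem:lower1}
Let the $X_k$ be bounded, and let $y,h>0$. Put $\lambda=\sum_k\PP(\xi_k=y)$ and $m_0=\max_k|\sum_{j\ne k}\E\xi_j|$. Then
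\[
\mu_S(y-h,\infty)\ge\lambda-\lambda^{3/2}-\frac{\lambda m_0+\sqrt{\lambda+\lambda^2}\,\|(S-y)_+\|_2}{h}.
\]
\end{lemma}

\begin{proof}
Let $p_k=\one_{\{y\}}(X_k)$ and $P=\sum_kp_k$, and let $s$ be the support projection of $P$. Then $\tau(P)=\lambda$, $\tau(s)\le\lambda$, and $\tau(P^2)\le\lambda+\lambda^2$ by independence. Therefore
\[
\|P-s\|_2^2=\tau(P^2)-2\lambda+\tau(s)\le\lambda^2 .
\]
With $e=\one_{(y-h,\infty)}(S)$ it follows that
\begin{equation}\label{eq:Pe}
\tau(Pe)=\tau(se)+\tau\big((P-s)se\big)\le\tau(e)+\lambda^{3/2}.
\end{equation}
On the other hand $p_k(y-X_k)=0$, so
\[
\tau\big(P(y-S)\big)=-\sum_k\tau(p_k)\sum_{j\ne k}\tau(X_j)\le\lambda m_0 .
\]
Since $h(1-e)\le(y-S)+(S-y)_+$, we obtain
\[
h\big(\lambda-\tau(Pe)\big)\le\lambda m_0+\|P\|_2\|(S-y)_+\|_2 .
\]
Together with \eqref{eq:Pe} this proves the lemma.
\end{proof}

The next bound is suited to heavy negative jumps.

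\begin{lemma}\label{lem:lower2}
Let $0<h\le y$, and put
\[
\lambda=\sum_k\PP(\xi_k>y),\qquad\Lambda=\sum_k\PP(|\xi_k|>y),\qquad b^2=\max_k\E\Big(\sum_{j\ne k}\xi_j\one_{\{|\xi_j|\le y\}}\Big)^2 .
\]
Then
\[
\mu_S[y-h,\infty)\ge\lambda-\frac{9\Lambda(\Lambda y^2+b^2)}{h^2}.
\]
\end{lemma}

\begin{proof}
Replacing $X_k$ by $\max(-L,\min(X_k,L))$ with $L>y$ leaves $\lambda,\Lambda,b$ unchanged. It changes $S$ by an operator whose rank tends to $0$ as $L\to\infty$. So we may assume that the $X_k$ are bounded.

Put $\eps=h/(3y)$, $r_k=\one_{(y,\infty)}(|X_k|)$, $Z_k=X_k(1-r_k)$ and $Z=\sum_kZ_k$. For distinct $i,j,k$ we have $\tau(r_kZ_iZ_j)=\tau(r_k)\tau(Z_i)\tau(Z_j)$, because a cyclic permutation moves the factor with the largest index to the end. Also $\tau(r_kZ_j^2)=\tau(r_k)\tau(Z_j^2)$ for $j\ne k$, and $Z_kr_k=0$. Hence
\begin{equation}\label{eq:rZ}
\tau(r_kZ^2r_k)=\tau(r_k)\,\E\Big(\sum_{j\ne k}\xi_j\one_{\{|\xi_j|\le y\}}\Big)^2\le\tau(r_k)\,b^2 .
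\end{equation}

Let $\A$ act on a Hilbert space $\mathcal H$. Give $M_n(\A)$, acting on $\mathcal H^n$, the trace $\tau^{(n)}(B)=\sum_k\tau(B_{kk})$. Let $V=(r_1,\dots,r_n):\mathcal H^n\to\mathcal H$ and $G=V^*V$. Let $E$, $E_-$ and $D$ be the diagonal matrices with entries $r_k$, $\one_{(-\infty,-y)}(X_k)$ and $X_kr_k$, respectively. Then
\[
S=VDV^*+Z,\qquad G=EGE,\qquad\tau^{(n)}\big((G-E)^2\big)=\sum_{j\ne k}\tau(r_j)\tau(r_k)\le\Lambda^2 .
\]
Let $q_1=\one_{[1-\eps,\infty)}(G)$, let $q_2$ be the projection onto the kernel of $E_-G$, and let $q_3=\one_{[0,\eps^2y^2]}(V^*Z^2V)$. By Chebyshev's inequality, the identity $\tau^{(n)}(E_-)=\Lambda-\lambda$, and \eqref{eq:rZ},
\[
\tau^{(n)}(q_1)\ge\Lambda-\frac{\Lambda^2}{\eps^2},\qquad\tau^{(n)}(1-q_2)\le\Lambda-\lambda,\qquad\tau^{(n)}(1-q_3)\le\frac{\Lambda b^2}{\eps^2y^2}.
\]
So $q=q_1\wedge q_2\wedge q_3$ has trace at least $\lambda-9\Lambda(\Lambda y^2+b^2)/h^2$.

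Take $w$ in the range of $q$. The vector $Gw$ lies in the range of $E-E_-$, on which $D\ge y$. Thus
\[
\langle VDV^*Vw,Vw\rangle=\langle DGw,Gw\rangle\ge y\|Gw\|^2\ge(1-\eps)y\|Vw\|^2 .
\]
Further $\|Vw\|^2\ge(1-\eps)\|w\|^2$, so that $\|ZVw\|\le\eps y\|w\|\le2\eps y\|Vw\|$. Therefore $\langle SVw,Vw\rangle\ge(y-h)\|Vw\|^2$. As $V$ is injective on the range of $q$, polar decomposition shows that the range projection of $Vq$ belongs to $\A$ and has trace $\tau^{(n)}(q)$. Now apply \eqref{eq:minimax}.
\end{proof}

In the limit these inequalities give bounds that depend on the triplet alone. No regularity of the tails is needed for them. Recall $c$, $\zeta$ and $\Pi$ from Section~\ref{sec:prelim}, and put
\[
W_y=\zeta+\sum_{t\in\Pi,\ t>0}\min(t,y),\qquad v(y)=\Big(1+\int_1^ytT_\nu(t)\,dt\Big)^{1/2}.
\]

\begin{proposition}\label{prop:bounds}
There are constants $K$ and $y_0$, depending only on $(\eta,a,\nu)$, such that for all $\mu\in\D(\eta,a,\nu)$, $y\ge y_0$ and $0<h\le y$,
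\begin{align}
\mu(y+2h,\infty)&\le\nu(y,\infty)+\frac4{h^2}\,\E(W_y-y-h)_+^2,\label{eq:upper}\\
T_\mu(y-h)&\ge\Big(1-\frac{Kv(y)}h\Big)T_\nu(y)-Ke^{-y}.\label{eq:lower}
\end{align}
Condition \eqref{eq:L} is needed only for \eqref{eq:lower} in the case of right tails.
\end{proposition}

\begin{proof}
Take an array as in Definition~\ref{def:D}. Choose $y_0>\max(c,2)$ with $\nu(|t|>y_0)\le1$; it may be increased below. It suffices to treat $y$ with $\nu(\{\pm y\})=0$, and to prove \eqref{eq:lower} with closed half lines on the left. The stated form then follows by approximating $y$ strictly from above. The constant $K$ may change from line to line.

Let $g(t)=\min(t,y)\one_{\{t\ge-c\}}$. Since $t\le g(t)+(t-y)_+$, we get from \eqref{eq:rank}, Chebyshev's inequality and Lemma~\ref{lem:compare} that
\[
\mu_{S_n}(y+2h,\infty)\le\sum_k\PP(\xi_{nk}>y)+\frac4{h^2}\,\E\Big(\sum_kg(\xi_{nk})-y-h\Big)_+^2 .
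\]
Letting $n\to\infty$ and using Theorem~\ref{thm:criterion} and \eqref{eq:g} gives \eqref{eq:upper}.

For \eqref{eq:lower} we may suppose $h\ge v(y)\ge1$, as the bound is otherwise trivial when $K\ge1$. Monotonicity of $T_\nu$ gives
\begin{equation}\label{eq:yv}
y^2T_\nu(y)\le3v(y)^2,\qquad y\ge2 .
\end{equation}

Consider first right tails under the first alternative in \eqref{eq:L}. Choose $L>c$ with $\nu(\{-L\})=0$, and let
\[
g(t)=t\one_{[-L,c]}(t)+y\one_{(y,\infty)}(t),\qquad S_n'=\sum_kg(X_{nk}).
\]
As $g(t)\le t$ for $t\ge-L$, \eqref{eq:rank} yields
\[
\mu[y-h,\infty)\ge\limsup_n\mu_{S_n'}(y-h,\infty)-\nu(-\infty,-L).
\]
Apply Lemma~\ref{lem:lower1} to $S_n'$. Its parameter $\lambda$ converges to $\nu(y,\infty)$, which we again call $\lambda$. The upper limit of $m_0$ is at most $|\E\zeta|+\int_{(-\infty,-c)}|t|\,d\nu(t)$, whatever $L$ is. Let $N$ be the number of points of $\Pi$ in $(y,\infty)$. We have
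\[
(\zeta+yN-y)_+\le(\zeta-y)_++|\zeta|\one_{\{N\ge1\}}+y(N-1)_+,\qquad\E(N-1)_+^2\le\lambda^2 .
\]
So Lemma~\ref{lem:compare} and \eqref{eq:g} give
\[
\limsup_n\|(S_n'-y)_+\|_2\le2\big(\E(\zeta+yN-y)_+^2\big)^{1/2}\le K\big(e^{-y}+\sqrt\lambda+y\lambda\big).
\]
Let $L\to\infty$. Since $1\le h\le y$ and $\lambda\le1$, the outcome is
\[
\mu[y-h,\infty)\ge\lambda-K\lambda\,\frac{1+y\sqrt\lambda}h-Ke^{-y},
\]
and \eqref{eq:yv} gives \eqref{eq:lower}.

In the remaining cases $\Lambda(t):=\nu(|s|>t)$ is $O(T_\nu(t))$. Apply Lemma~\ref{lem:lower2} to $S_n$. By \eqref{eq:g}, its parameter $b^2$ converges to
\[
a+\int_{|t|\le y}t^2\,d\nu+\Big(\eta+\int_{1<|t|\le y}t\,d\nu\Big)^2\le K\Big(1+\int_1^yt\Lambda(t)\,dt\Big)\le Kv(y)^2 .
\]
The first inequality uses Cauchy--Schwarz and integration by parts. With \eqref{eq:yv} we obtain
\[
\mu[y-h,\infty)\ge\nu(y,\infty)-KT_\nu(y)\,v(y)^2/h^2 .
\]
Since $v(y)\le h$, this proves \eqref{eq:lower} for right tails. For two-sided tails, add the same bound for the array $(-X_{nk})$.
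\end{proof}

The error terms in Proposition~\ref{prop:bounds} are classical quantities. The next lemma shows that subexponentiality makes them negligible on the scale $\ell$.

\begin{lemma}\label{lem:subexp}
Let $H$ be a subexponential tail and $\ell=\ell_H$. The following hold as $y\to\infty$.
\begin{enumerate}
\item $1+\int_1^ytH(t)\,dt=o(\ell(y)^2)$. In particular $\ell(y)\to\infty$ and $y^2H(y)=o(\ell(y)^2)$.
\item If $\nu(x,\infty)=O(H(x))$ and also $h\to\infty$, then $\E(W_y-y-h)_+^2=o\big(\ell(y)^2H(y)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\xi,\xi'\ge0$ be i.i.d.\ with tail $\min(1,H)$. Subexponentiality says that
\[
\PP\big(\xi+\xi'>u,\ \max(\xi,\xi')\le u\big)=o(H(u)).
\]
For $u=y+t$ this event contains $\{y<\xi\le u,\ t<\xi'\le u\}$. Thus, as $y,t\to\infty$,
\[
H(y)H(t)\le o(H(u))+H(u)\big(H(y)+H(t)\big)=o\big(H(y+t)\big).
\]
Given $\delta>0$, there is therefore $t_0$ such that $\int_{t_0}^ytH(t)\,dt\le\delta\ell(y)^2$ for $y\ge t_0$. Also $\ell(y)^2\ge A^2H(y+A)/H(y)\to A^2$ for each fixed $A>0$, by Theorem~\ref{thm:subfacts}. So $\ell(y)\to\infty$, and (1) follows.

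(2) Choose $C$ with $\nu(x,\infty)\le CH(x)$ for all $x\ge c$. The positive points of $\Pi$ can be generated by applying the generalized inverse of $\nu(\cdot,\infty)$ to a unit rate Poisson process. Hence increasing this tail on $[c,\infty)$, with $\zeta$ fixed, increases $W_y$ stochastically. We may therefore assume that $\nu(x,\infty)=CH(x)$ for $x\ge c$.

Let $W=W_\infty$, and let $M$ be the largest positive point of $\Pi$, with $M=0$ if there is none. By Theorems~\ref{thm:EGV} and~\ref{thm:subfacts},
\[
\PP(W>u)\sim CH(u)\sim\PP(M>u).
\]
For each $A>0$ we have
\[
\PP(W>u,M>u)\ge\PP(\zeta>-A)\PP(M>u+A)\sim\PP(\zeta>-A)\,CH(u).
\]
It follows that $\PP(W>u,M\le u)=o(H(u))$.

Now let $u\ge y+h$. If $W_y>u$ and $M>u$, then the largest point contributes $y$ to $W_y$, so $W-M>h$. By Mecke's formula,
\[
\PP(M>u,\ W-M>h)\le\E\sum_{t\in\Pi}\one_{\{t>u,\ W-t>h\}}=CH(u)\PP(W>h).
\]
Since $W_y\le W$, the two estimates give $\sup_{u\ge y+h}\PP(W_y>u)/H(u)\to0$.

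We use this in the bound
\[
\E(W_y-y-h)_+^2\le2\int_{y+h}^\infty(u-y)\PP(W_y>u)\,du .
\]
The definition of $\ell$ gives $y^2H(2y)\le\ell(y)^2H(y)$, and hence
\[
2\int_y^{8y}(u-y)H(u)\,du\le\ell(y)^2H(y)+48y^2H(2y)\le49\,\ell(y)^2H(y).
\]
So the range $u\le8y$ contributes $o(\ell(y)^2H(y))$.

For $u>8y$ write $\Sigma=W_y-\zeta$, so that $\PP(W_y>u)\le\PP(\zeta>u/2)+\PP(\Sigma>u/2)$. The first term contributes $O(e^{-y})=o(H(y))$. The variable $\Sigma$ is the value at time one of a compound Poisson process with jumps in $(0,y]$. At its first passage above $y$ this process is at most $2y$. The strong Markov property therefore gives
\[
\PP(\Sigma>2ky)\le\theta^k,\qquad\text{where }\theta=\PP(\Sigma>y)=O(H(y)).
\]
The second term thus contributes at most $32y^2\sum_{k\ge2}(k+1)\theta^k=O(y^2H(y)^2)$. By (1) this is $o(\ell(y)^2H(y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
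Let $H$ be whichever of $T_\mu$ and $T_\nu$ is assumed to lie in $\So$. Let $\ell$ and $\beta$ be the functions associated with $H$, and fix $\eps\in(0,1/4)$ with $\beta(2\eps)<\infty$. It is enough to prove $T_\mu\sim T_\nu$, with uniformity when $H=T_\nu$.

We first show that
\begin{equation}\label{eq:vl}
v(y)=o(\ell(y)).
\end{equation}
If $H=T_\nu$, this is Lemma~\ref{lem:subexp}(1). If $H=T_\mu$, note that $v(y)=o(y)$ because $T_\nu$ vanishes at infinity. Then \eqref{eq:lower} with $h=y/2$ gives $T_\nu(y)=O(H(y/2))$. Hence $v(y)^2=O(1+\int_1^ytH(t)\,dt)$, and the same lemma applies.

Next, combine \eqref{eq:upper} with Lemma~\ref{lem:subexp}(2), applying both to the reflected measures as well in the two-sided case. This shows that if $T_\nu=O(H)$, then
\begin{equation}\label{eq:U}
T_\mu(y+2h)\le T_\nu(y)+o\big(\ell(y)^2H(y)/h^2\big)\qquad\text{as }y,h\to\infty,\ h\le y .
\end{equation}

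Suppose that $H=T_\mu$, and take $h=\eps\ell(y)$. By \eqref{eq:lower} and \eqref{eq:vl},
\[
(1-o(1))\,T_\nu(y)\le H(y-\eps\ell(y))+o(H(y)).
\]
Thus $\limsup T_\nu/H\le\beta(\eps)$. In particular \eqref{eq:U} is available, and it gives
\[
H(y+2\eps\ell(y))\le T_\nu(y)+o(H(y)).
\]
Thus $\liminf T_\nu/H\ge1/\beta(2\eps)$. Letting $\eps\downarrow0$ proves $T_\nu\sim T_\mu$.

Suppose that $H=T_\nu$, let $x\to\infty$, and take $h=\eps\ell(x)$. Monotonicity of $T_\nu$ gives $v(x+h)\le v(2x)=O(v(x))$, which is $o(h)$ by \eqref{eq:vl}. So \eqref{eq:lower} with $y=x+h$ yields
\[
T_\mu(x)\ge(1-o(1))\,H(x+\eps\ell(x))-o(H(x)).
\]
For the upper bound take $y=x-2h$. For every $t$,
\[
\min\big((t-y)_+,y\big)\le2h\one_{\{t>y\}}+\min\big((t-x)_+,x\big).
\]
Taking $L^2$ norms with respect to the measure $-dH$ gives
\[
\ell(y)\sqrt{H(y)}\le2h\sqrt{H(y)}+\ell(x)\sqrt{H(x)}.
\]
Hence $\ell(y)\le2\ell(x)=2h/\eps$, and \eqref{eq:U} yields
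\[
T_\mu(x)\le(1+o(1))\,H(x-2\eps\ell(x)).
\]
All limit points of $T_\mu/H$ therefore lie in $[1/\beta(\eps),\beta(2\eps)]$. In this case the error terms depend only on the triplet and on $\eps$. Letting $\eps\downarrow0$ proves the equivalence together with its uniformity.
\end{proof}

One more lemma is needed for Theorem~\ref{thm:triplet}. For $\Im z>0$ put
\[
u_X(z)=\int\frac{t}{z-t}\,d\mu_X(t).
\]
The lemma says that this transform is additive to first order.

\begin{lemma}\label{lem:additive}
If $X$ and $Y$ are independent, then
\[
|u_{X+Y}(z)-u_X(z)-u_Y(z)|\le C\,|u_X(z)|\,|u_Y(z)|,
\]
where $C$ depends only on $\kappa=|z|/\Im z$.
\end{lemma}

\begin{proof}
All implied constants depend only on $\kappa$. Let $A=X(z-X)^{-1}$, $B=Y(z-Y)^{-1}$, $U=AB$ and $R=z(z-X-Y)^{-1}$. The operators $1+A$, $1+B$ and $R$ have norm at most $\kappa$, and $\tau(R)=1+u_{X+Y}(z)$. From
\[
\Im\frac{zt}{z-t}=-\frac{t^2\,\Im z}{|z-t|^2}
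\]
we get $\|A\|_2^2\le\kappa|\tau(A)|$, and likewise for $B$. With $\delta=|\tau(A)\tau(B)|$, independence gives
\[
\|U\|_2^2=\|A\|_2^2\|B\|_2^2\le\kappa^2\delta .
\]

In the algebra of affiliated operators, $(z-X)(1-U)(z-Y)=z(z-X-Y)$. So $J=(1-U)^{-1}$ exists there, and
\[
R=(1+B)J(1+A)=(1+B)(1+U+UJU)(1+A).
\]
The operator $J$ may be unbounded. Put $e=\one_{(1/2,\infty)}(|U|)$ and $J_0=(1-U(1-e))^{-1}$. Then $\|J_0\|\le2$, and $J-J_0=JUeJ_0$ has rank at most $\tau(e)\le4\|U\|_2^2$. Replacing $J$ by $J_0$ in the last expression for $R$ therefore changes it by an operator of norm $O(1)$ and rank $O(\delta)$. Moreover $|\tau((1+B)UJ_0U(1+A))|\le2\kappa^2\|U\|_2^2$. Hence
\[
\tau(R)=\tau\big((1+B)(1+AB)(1+A)\big)+O(\delta).
\]
By traciality and independence, the trace on the right equals
\[
1+\tau(A)+\tau(B)+2\tau(A)\tau(B)+\tau(A)\tau(B^2)+\tau(A^2)\tau(B)+\tau(U^2).
\]
Each of the last four terms is $O(\delta)$.
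\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triplet}]
(1) Suppose that the classical row sums are tight. Passing to a subsequence, we may assume that they converge to some $\mu_*^{\eta,a,\nu}$. For $y>c$ with $\nu(\{\pm y\})=0$, the operator $\sum_kX_{nk}\one_{[-y,y]}(X_{nk})$ has the same second moment as its classical counterpart, and this is bounded in $n$. The operator differs from $S_n$ by one of rank at most $\nu(|t|>y)+o(1)$. So $(\mu_{S_n})$ is tight.

Conversely, suppose that $(\mu_{S_n})$ is tight. In the tensor square of $(\A_n,\tau_n)$ the variables $\widetilde X_{nk}=X_{nk}\otimes1-1\otimes X_{nk}$ are independent. Their classical copies are the symmetrizations $\tilde\xi_{nk}=\xi_{nk}-\xi_{nk}'$, and their sums $\widetilde S_n=S_n\otimes1-1\otimes S_n$ have tight laws. Put $Q_n(y)=\sum_k\E\min(1,\tilde\xi_{nk}^2/y^2)$. We claim that
\begin{equation}\label{eq:Q}
\lim_{y\to\infty}\limsup_nQ_n(y)=0 .
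\end{equation}
Each $Q_n$ is continuous and decreases to $0$. If the claim fails, there are therefore $\delta\in(0,1/144)$ and, along a subsequence, $y_n\to\infty$ with $Q_n(y_n)=\delta$. Apply Lemma~\ref{lem:lower2} to $\widetilde S_n$ with $y=y_n$ and $h=y_n/2$. By symmetry its parameters satisfy $\lambda_n=\Lambda_n/2$ and $\Lambda_n+b_n^2/y_n^2\le\delta$. Thus
\[
\mu_{\widetilde S_n}[y_n/2,\infty)\ge\Lambda_n/2-36\delta\Lambda_n\ge\Lambda_n/4,
\]
and tightness forces $\Lambda_n\to0$. Consequently the law of
\[
y_n^{-1}\sum_k\widetilde X_{nk}\one_{[-y_n,y_n]}(\widetilde X_{nk})
\]
tends to $\delta_0$. Its fourth moment is at most $4(\delta+3\delta^2)$ by Lemma~\ref{lem:compare}, so its second moment tends to $0$. But that second moment is $\delta-\Lambda_n$. This contradiction proves \eqref{eq:Q}.

Given $\eps\in(0,1/10)$, choose $y\ge2$ with $Q_n(y/2)\le\eps$ for large $n$. Infinitesimality gives $\PP(|\xi_{nk}|>y)\le2\PP(|\tilde\xi_{nk}|>y/2)$ for large $n$. Also, $\hat\xi_{nk}=\xi_{nk}\one_{\{|\xi_{nk}|\le y\}}$ satisfies
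\[
2\Var\hat\xi_{nk}\le\E\min(\tilde\xi_{nk}^2,4y^2)+2y^2\PP(|\xi_{nk}|>y).
\]
Therefore
\[
\sum_k\PP(|\xi_{nk}|>y)\le2\eps,\qquad\sum_k\Var\hat\xi_{nk}\le4y^2\eps .
\]
Let $c_n=\sum_k\E\hat\xi_{nk}$. By Chebyshev's inequality and \eqref{eq:rank}, both $\mu_{S_n}$ and the law of $\sum_k\xi_{nk}$ give mass at least $1-5\eps$ to $[c_n-2y,c_n+2y]$. Tightness of $(\mu_{S_n})$ makes $(c_n)$ bounded. As $\eps$ was arbitrary, the classical sums are tight. Their subsequential limits are infinitely divisible, which gives the last assertion of (1).

(2) Fix $z$ with $\Im z>0$. Write $u(t)=u_{X_t}(z)$ and $\omega(t)=\sup_{s\le t}|u(s)|$, so that $\omega(t)\to0$ as $t\downarrow0$. Lemma~\ref{lem:additive} gives $|u(s+t)-u(s)-u(t)|\le C|u(s)||u(t)|$. For $0<s<t$ and $n=\lfloor t/s\rfloor$ it follows that
\[
|u(ns)-nu(s)|\le C\omega(t)\,|nu(s)|,\qquad|u(t)-u(ns)|\le(1+C\omega(t))\,\omega(s).
\]
Suppose that $C\omega(t)\le1/2$, and let $s\downarrow0$. These inequalities show that $u(s)/s$ stays bounded, and that each of its limit points $L$ satisfies
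\[
|u(t)/t-L|\le C\omega(t)|L| .
\]
Letting $t\downarrow0$ shows that $L(z)=\lim_{t\downarrow0}u(t)/t$ exists. Moreover $|L(z)|\le2|u(t)|/t$ whenever $C\omega(t)\le1/2$.

For $z=iy$ with $y\ge1$, the constant $C$ is absolute and $|u(s)|\le\int|x|(1+x^2)^{-1/2}\,d\mu_s(x)$. So a single $t_0>0$ satisfies $C\omega(t_0)\le1/2$ for all these $z$. By dominated convergence,
\begin{equation}\label{eq:Linf}
|L(iy)|\le2|u_{X_{t_0}}(iy)|/t_0\longrightarrow0\qquad\text{as }y\to\infty .
\end{equation}

Now put
\[
\gamma_t=\frac1t\int\frac{x}{1+x^2}\,d\mu_t(x),\qquad d\sigma_t(x)=\frac1t\,\frac{x^2}{1+x^2}\,d\mu_t(x).
\]
A direct computation gives
\[
\frac{z\,u_{X_t}(z)}t=\gamma_t+\int\frac{1+zx}{z-x}\,d\sigma_t(x).
\]
At $z=i$ the right side is $\gamma_t-i\sigma_t(\R)$. Hence $\gamma_t$ converges to some $\gamma$, and $\sigma_t(\R)$ converges. Any weak limit point $\sigma$ of $\sigma_t$ on the compact space $\R\cup\{\infty\}$ satisfies
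\[
zL(z)=\gamma-\sigma(\{\infty\})z+\int_\R\frac{1+zx}{z-x}\,d\sigma(x).
\]
Uniqueness of the Nevanlinna representation determines $\sigma$, and \eqref{eq:Linf} gives $\sigma(\{\infty\})=0$. Thus $\sigma_t\to\sigma$ weakly on $\R$. This includes the vague convergence of $t^{-1}\mu_t$, and the last part of Theorem~\ref{thm:criterion} gives the convergence of $\mu_{t/n}^{*n}$. The triplet is unique because the limit law determines it. Finally, the increments $X_{kt/n}-X_{(k-1)t/n}$, $k\le n$, form an infinitesimal independent array with row sums $X_t$. So $\mu_t\in\D(t\eta,ta,t\nu)$.
\end{proof}

\section{Some corollaries}\label{sec:cor}

In this section all tails are right tails. The first corollary is a direct combination of the two theorems.

\begin{corollary}\label{cor:levy}
Let a tracial L\'evy process have triplet $(\eta,a,\nu)$ satisfying \eqref{eq:L}. If the tail of $\nu$, or of $\mu_t$ for one $t>0$, belongs to $\So$, then for every $t>0$,
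\[
\mu_t(x,\infty)\sim t\,\nu(x,\infty)\sim\mu_*^{t\eta,ta,t\nu}(x,\infty)\sim\mu_\boxplus^{t\eta,ta,t\nu}(x,\infty)\qquad\text{as }x\to\infty .
\]
In particular, under \eqref{eq:L} the Bercovici--Pata bijection and its inverse preserve tails in $\So$ up to asymptotic equivalence.
\end{corollary}

For free regular laws and regularly varying tails this is the result of \cite{CCH}. The two-sided case of Theorem~\ref{thm:main} similarly contains the tail equivalence in \citet[Corollary 4.2]{Kit}.

Among steady tails, the classical subordinator is the hardest case: once it is tail equivalent to the L\'evy measure, so is every other law with the same triplet.

\begin{corollary}\label{cor:sharp}
Let $\mu_*^{\eta,a,\nu}$ be concentrated on $[0,\infty)$, and let $\nu(x,\infty)$ be a steady tail, for instance one in the Fr\'echet or Gumbel domain of attraction. The following are equivalent:
\begin{enumerate}
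\item $\nu(x,\infty)$ is subexponential.
\item $\mu(x,\infty)\sim\nu(x,\infty)$ for every $\mu\in\D(\eta,a,\nu)$.
\item $\mu_*^{\eta,a,\nu}(x,\infty)\sim\nu(x,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (1) implies (2). Statement (3) is a special case of (2), and it implies (1) by Theorem~\ref{thm:EGV}.
\end{proof}

\begin{example}\label{ex:unsteady}
Steadiness cannot be omitted from Theorem~\ref{thm:main} or Corollary~\ref{cor:sharp}. Let $\nu$ spread mass $4^{-k}$ uniformly over $I_k=[3^k,3^k+k]$ for each $k\ge2$. Its tail $H$ satisfies $H(x+1)\sim H(x)$ and $H(x)=O(H(2x))$, so it is subexponential by Theorem~\ref{thm:subfacts}.

Let $W$ and $Y$ be free, where $W$ has the Marchenko--Pastur law $m$ and $Y$ has law $\rho=\nu+\frac{11}{12}\delta_0$. The law $\mu=m\boxtimes\rho$ of $W^{1/2}YW^{1/2}$ is the compound free Poisson law with L\'evy measure $\nu$; see \cite{AHS}. With $p=\one_{I_k}(Y)$ we have $W^{1/2}YW^{1/2}\ge3^kW^{1/2}pW^{1/2}$. The operator $W^{1/2}pW^{1/2}$ is free Poisson with rate $q=4^{-k}$, and its law on $(0,\infty)$ has density
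\[
\frac{\sqrt{(4q-(x-1-q)^2)_+}}{2\pi x}.
\]
Since $k3^{-k}=o(\sqrt q)$, the mass of this density above $1+k3^{-k}$ is $(\frac12+o(1))q$. On the other hand $H(3^k+k)=q/3$. Therefore
\[
\limsup_{x\to\infty}\frac{\mu(x,\infty)}{\nu(x,\infty)}\ge\frac32 .
\]
\end{example}

\begin{remark}
Steadiness is not claimed to be necessary for a given $\nu$, and we do not characterize the unsteady tails for which statement (2) of Corollary~\ref{cor:sharp} holds. Nor do we decide whether \eqref{eq:L} can be removed.
\end{remark}

We now return to random matrices. The first application assumes nothing about the dependence between the coordinates of the sampled vectors beyond a conditional second moment.

\begin{corollary}\label{cor:cov}
For each $N$ let $\mathbf x_1,\dots,\mathbf x_M$ be i.i.d.\ random vectors in $\C^N$ with
\[
\E\big[\mathbf x_1\mathbf x_1^*\,\big|\,\|\mathbf x_1\|\big]=N^{-1}\|\mathbf x_1\|^2I .
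\]
Suppose that $M/N\to\lambda\in(0,\infty)$ and that $\|\mathbf x_1\|^2$ converges in law to $\rho$. Then the expected empirical spectral distributions of $\sum_k\mathbf x_k\mathbf x_k^*$ are tight. A limit point $\mu$ has its tail in $\So$ if and only if $\rho$ does, and then
\[
\mu(x,\infty)\sim\lambda\,\rho(x,\infty).
\]
\end{corollary}

\begin{proof}
Let $X_k=\mathbf x_k\mathbf x_k^*$. For $\mathbf x_k\ne0$,
\[
f(X_k)=f(0)I+\big(f(\|\mathbf x_k\|^2)-f(0)\big)\|\mathbf x_k\|^{-2}X_k .
\]
So the $X_k$ are isotropic, and they are independent by Example~\ref{ex:iso}. Their spectral law is $(1-N^{-1})\delta_0+N^{-1}\rho_N$, where $\rho_N$ is the law of $\|\mathbf x_1\|^2$. The classical row sums therefore converge to the compound Poisson law with L\'evy measure $\lambda\rho|_{(0,\infty)}$. Apply Theorems~\ref{thm:triplet}(1) and~\ref{thm:main}.
\end{proof}

\begin{example}
Take $\lambda=1$, and let $\|\mathbf x_1\|^2$ have law $\rho$ and be independent of the direction of $\mathbf x_1$. If the direction is uniform on the sphere, then $\mu=m\boxtimes\rho$, the law studied by \cite{CCH}. If it is uniform on the standard basis, then $\mu$ is classical compound Poisson. Sparse directions, with any fixed number of randomly placed and randomly signed coordinates of equal size, are covered as well. So are vectors with suitably normalized i.i.d.\ symmetric coordinates in the domain of attraction of an $\alpha$-stable law, $\alpha<2$. For these, $\rho$ is $\alpha/2$-stable and $\mu$ is the LSD studied by \cite{BDG}.
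\end{example}

\begin{corollary}\label{cor:graph}
Let $G_N$ be finite simple graphs such that the edges of $G_N$ split into $d_N$ perfect matchings. Put i.i.d.\ symmetric real weights on the edges of $G_N$, and let $A_N$ be the weighted adjacency matrix. Suppose that a single weight tends to $0$ in probability, and that the sum of $d_N$ weights converges in law to a distribution with L\'evy measure $\nu$. Then the expected empirical spectral distributions of $A_N$ are tight. A limit point $\mu$ has its tail in $\So$ if and only if $\nu$ does, and then $\mu(x,\infty)\sim\nu(x,\infty)$.
\end{corollary}

\begin{proof}
Write $A_N$ as the sum of the weighted adjacency matrices $X_k$ of the matchings. Each $X_k$ is a direct sum of blocks $\left(\begin{smallmatrix}0&w\\w&0\end{smallmatrix}\right)$. Symmetry of $w$ gives $\E f(X_k)=\E f(w)\,I$. So the $X_k$ are independent by Example~\ref{ex:iso}, and their classical copies are distributed as single weights. Since $\nu$ is symmetric, \eqref{eq:L} holds. Apply Theorems~\ref{thm:triplet}(1) and~\ref{thm:main}.
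\end{proof}

\begin{example}
Regular bipartite graphs and complete graphs of even order split into perfect matchings. The latter give the L\'evy--Khintchine matrices of \cite{Jung}, with symmetric entries and zero diagonal. For instance, consider the Erd\H{o}s--R\'enyi graph on an even number $N$ of vertices with edge probability $\lambda/N$. Give its edges i.i.d.\ symmetric weights $w$ whose tail is regularly varying, lognormal, or Weibull with exponent less than one. Then the LSD satisfies
\[
\mu(x,\infty)\sim\lambda\,\PP(w>x).
\]
\end{example}

\section{Appendix}

This section states the classical results quoted above. For the first, see \citet[Chapter 15, in particular Theorem 15.28]{Kal}. Its last part is also recorded in \citet[Section 3]{BP}.

\begin{theorem}\label{thm:criterion}
Let $(\xi_{nk})$ be an infinitesimal array with classically independent entries in each row. Every limit law of its row sums is infinitely divisible. Let $(\eta,a,\nu)$ be a triplet, and let $c\ge1$ satisfy $\nu(\{\pm c\})=0$. The row sums converge in law to $\mu_*^{\eta,a,\nu}$ if and only if both of the following hold:
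\begin{enumerate}
\item $\sum_k\PP(\xi_{nk}\in B)\to\nu(B)$ for every Borel set $B$ bounded away from $0$ with $\nu(\partial B)=0$.
\item The mean of $\sum_k\xi_{nk}\one_{\{|\xi_{nk}|\le c\}}$ converges to $\eta+\int_{1<|t|\le c}t\,d\nu$, and its variance converges to $a+\int_{|t|\le c}t^2\,d\nu$.
\end{enumerate}
Further, let $\rho_n$ be probability measures such that $n\int x(1+x^2)^{-1}d\rho_n\to\gamma$ and $nx^2(1+x^2)^{-1}d\rho_n(x)$ converges weakly to a finite measure $\sigma$. Then $\rho_n^{*n}\to\mu_*^{\eta,a,\nu}$, where
\[
a=\sigma(\{0\}),\qquad d\nu(x)=\frac{1+x^2}{x^2}\,d\sigma(x)\ \ (x\ne0),\qquad\eta=\gamma+\int x\Big(\one_{[-1,1]}(x)-\frac1{1+x^2}\Big)d\nu(x).
\]
\end{theorem}

\begin{theorem}[{\citealp[Chapters 2 and 3]{FKZ}}]\label{thm:subfacts}
Let $H$ be a tail.
\begin{enumerate}
\item If $H$ is subexponential, then $H(x+A)\sim H(x)$ for each fixed $A$, $e^{-\delta x}=o(H(x))$ for each $\delta>0$, and every tail equivalent to a positive multiple of $H$ is subexponential.
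\item If $H$ is subexponential and $\xi,\zeta$ are classically independent, with $\PP(\xi>x)\sim H(x)$ and $\PP(\zeta>x)=o(H(x))$, then $\PP(\xi+\zeta>x)\sim H(x)$.
\item If $H(x+1)\sim H(x)$ and $H(x)=O(H(2x))$, then $H$ is subexponential. This applies to all consistently varying tails.
\end{enumerate}
\end{theorem}

\begin{theorem}[{de Haan; see \citealp[Section 1.1]{Res}}]\label{thm:gumbel}
Let the tail $H$ be in the Gumbel domain of attraction, that is, $H(x+t\psi(x))/H(x)\to e^{-t}$ for all $t\in\R$ and some positive function $\psi$. Then, as $x\to\infty$,
\[
\int_0^\infty H(x+t)\,dt\sim\psi(x)H(x),\qquad\int_0^\infty tH(x+t)\,dt\sim\psi(x)^2H(x).
\]
\end{theorem}

\end{document}
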